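\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\X}{\mathbb X}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cV}{\mathcal V}
\newcommand{\cP}{\mathcal P}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bX}{\mathbf X}
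\newcommand{\bW}{\mathbf W}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\co}{\overline{\operatorname{co}}\,}
\newcommand*\md{\mathop{}\!\mathrm{d}}

\title{Steering Many Diffusions by One Control:\\ The Large-Population Limit for Measurable Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $N$ diffusions with independent additive noises, all driven by the same control. The drift and the running cost are Borel functions dominated, uniformly over the actions, by one function in $L^p$, $p>d+2$. We prove that the optimal average cost converges as $N\to\infty$ whenever the initial empirical measures converge. The limit is the value of a deterministic Fokker--Planck control problem, but the set of controls is enlarged: it contains every field that the actions can approximate at almost every finite set of points. The enlargement leaves the value unchanged, for all initial data and all Glivenko--Cantelli costs, if and only if the drifts form a Glivenko--Cantelli class at almost every time.

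We then consider two ways of limiting the controller. For countable action sets, mollifying the coefficients at a scale $\eps_N\to0$ restores the classical limit if $N\eps_N^d\to\infty$, and this condition cannot be weakened. For sinusoidal shear flows on the two-torus, with a continuous state cost and wavenumbers in a dyadic band of size $e^{RN+o(N)}$ tending to infinity, the limit is a control problem with an explicit entropy constraint. For every $R>0$, these incompressible flows can concentrate an initially uniform cloud.
\end{abstract}

\noindent\textbf{Key words.} measurable drift, common control, mean-field limit, Glivenko--Cantelli class, mollification, shear flow

\noindent\textbf{AMS subject classifications.} 93E20, 49N80, 60F15

\section{Introduction}

This paper concerns the particle system
\begin{subequations}\label{eq:problem}
\begin{equation}\label{eq:state}
\md X^i_t=b(t,X^i_t,\alpha_t)\md t+\sqrt2\md W^i_t,\qquad X^i_0=x_i,\qquad i=1,\dots,N,
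\end{equation}
on $\R^d$ or on the flat torus. The Brownian motions are independent, and the control $\alpha$ is the same for all particles. The controller observes every particle and pays the average cost
\begin{equation}
J_N(\mathbb A)=\E\,\frac1N\sum_{i=1}^N\int_0^Tf(t,X^i_t,\alpha_t)\md t .
\end{equation}
With $\bx=(x_1,\dots,x_N)$, the value is
\begin{equation}
V_N(\bx)=\inf_{\mathbb A}J_N(\mathbb A),
\end{equation}
\end{subequations}
where $\mathbb A$ runs over the weak control systems described below. The coefficients are Borel and have a common $L^p$ envelope with $p>d+2$. We assume neither continuity in any variable nor compactness of the action set.

For $N=1$ this is the problem of Du and Wei \cite{DW}, who identify the value with the Sobolev solution of the Hamilton--Jacobi--Bellman equation. They also show that mollified values converge to the true value when the action set is countable. For uncountable action sets this can fail, because the controller may fit the action to the exact position of the particle. Their motivating model is a tracer in a fluid, where one controls the velocity field and has no direct hold on the tracer. Since a flow carries many tracers at once, the model raises a question: \emph{how much of the advantage of knowing the positions survives when one action has to serve a large cloud?}

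The expected answer is that none survives. The cloud should follow the advection--diffusion equation
\begin{equation}\label{eq:naive}
\partial_t\rho=\Delta\rho-\operatorname{div}\big(b(t,x,\alpha_t)\rho\big),
\end{equation}
and $V_N$ should converge to the value $U$ of the deterministic control problem for \eqref{eq:naive}. This turns out to be false, even for a countable family of smooth, uniformly bounded, divergence-free drifts (Example~\ref{ex:shear}).

Our main result, Theorem~\ref{thm:limit}, shows that $V_N$ nevertheless converges, and identifies the limit. Call a field \emph{interpolable} if, at almost every time and almost every finite set of points, its values can be approximated by those of a single action. The limit is the deterministic problem in which all interpolable fields are allowed. Theorem~\ref{thm:GC} then determines when the expected answer is right. It is right for all initial data and all Glivenko--Cantelli costs exactly when the drifts $\{b(t,\cdot,a)\}_a$ form a Glivenko--Cantelli class for almost every $t$. Countability of the action set is neither necessary nor sufficient for this.

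In the second part we restrict the controller. Theorem~\ref{thm:moll} applies the mollification of \cite{DW} at a scale $\eps_N\to0$. For countable action sets the limit is $U$ when $\eps_N$ is much larger than the interparticle distance $N^{-1/d}$, and one example shows that no other choice of scales works for all data. Theorem~\ref{thm:shear} treats the shear flows $\sin(kx^{(2)})e_1$ on $\T^2$ with a continuous state cost, when $K_N<k\le 2K_N$, $K_N\to\infty$ and $N^{-1}\log K_N\to R$. In the limit, the available drifts are the horizontal fields $ve_1$, compressible or not, that satisfy
\[
|v|\le1,\qquad \int I(v(t,x))\rho_t(x)\md x\le R\quad\text{for a.e. }t.
\]
Here $I$ is the Cram\'er transform of the arcsine law.

The closest limit theorem known to us is that of Gast, Gaujal and Le Boudec \cite{GGL}. They consider many objects with a finite state space under one central controller. For compact actions and Lipschitz data, they prove convergence to the deterministic problem with the same actions. Brownian particles under a common on--off potential were studied by Cao, Dinis and Parrondo \cite{CDP}. Such feedback ratchets are regarded as Maxwell demons, and their advantage over open-loop protocols is found to disappear as $N\to\infty$ \cite{FC}. In mean-field control, by contrast, each particle has its own control; see Lacker \cite{Lacker} for the limit theory and Munoz \cite{Munoz} for recent work on rates. The limit obtained here lies between these two models. For one particle with measurable diffusion coefficients, the effect of regularization has recently been examined by Criens, Park and Park \cite{CPP}. We know of no earlier result that identifies the limit under a common control when the uniform law of large numbers fails.

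Several ideas are borrowed. The compactness argument follows \cite{Sznitman,Lacker}. Testing a function class on almost every finite sample is the idea behind Talagrand's characterization of Glivenko--Cantelli classes \cite{Talagrand}, which suggested our definition of interpolable fields. That sinusoids can fit generic finite samples is a standard example in learning theory \cite{Vapnik}. The scale $N^{-1/d}$ is familiar from moderately interacting diffusions \cite{Oelschlager}. The second-moment argument of Section~\ref{sec:shear} is of the kind used for the random energy model \cite{Derrida} and for covering lemmas in information theory.

Our results assume exact observation without delay, and they give no rates of convergence. Interaction between particles, common noise and controlled diffusion coefficients are not treated.

\section*{Preliminaries}

Let $\X$ be $\R^d$ or $\T^d=(\R/2\pi\mathbb Z)^d$, with coordinates $x^{(1)},\dots,x^{(d)}$, and let $Q_T=[0,T]\times\X$. Fix $p>d+2$ and put $p'=p/(p-1)$ and $\kappa=\frac12-\frac{d+2}{2p}>0$. Spaces of measures carry the weak topology, and we identify a measure with its density when it has one. We write $\mu_\bx=N^{-1}\sum_i\delta_{x_i}$ and $P_t=e^{t\Delta}$. On both state spaces,
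\begin{equation}\label{eq:heat}
\|\nabla^jP_th\|_\infty\le Ct^{-j/2-d/(2q)}\|h\|_{L^q(\X)},\qquad j=0,1,\quad 1\le q\le\infty,\quad 0<t\le T.
\end{equation}
Hence $\cR h(t,\cdot):=\int_t^TP_{r-t}h(r,\cdot)\md r$ satisfies $\|\cR h\|_\infty+\|\nabla\cR h\|_\infty\le C\|h\|_{L^p(Q_T)}$.

The next two lemmas collect the linear theory that we need. They are proved in Appendix~\ref{app}. In both, $\Psi\in L^p(Q_T)$ is Borel and $C$ depends only on $T,d,p$ and an upper bound for $\|\Psi\|_p$.

\begin{lemma}[Fokker--Planck equation]\label{lem:FP}
Let $\mu\in\cP(\X)$, and let $B:Q_T\to\R^d$ be Borel with $|B|\le\Psi$.

{\rm(i)} The equation $\md X_t=B(t,X_t)\md t+\sqrt2\md W_t$, $X_0\sim\mu$, has a weak solution whose marginals $\rho^B_t$, $t>0$, have a.e.\ positive densities. They satisfy $\|\rho^B\|_{L^{p'}(Q_T)}\le C$ and $\int_r^t\!\int\Psi^2\rho^B\le C(t-r)^{2\kappa}$. If $\mu$ has a bounded density, then $\|\rho^B_t-P_t\mu\|_{L^{p'}(\X)}\le C\|\mu\|_\infty^{1/p}t^\kappa$.

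{\rm(ii)} The measure $m=\rho^B\md x\md t$ satisfies
\begin{equation}\label{eq:FP}
\int_{Q_T}\big(h-B\cdot\nabla\cR h\big)\md m=\int_\X\cR h(0,\cdot)\md\mu
\end{equation}
for all $h\in L^p(Q_T)$. It is the only measure $m=m_t(\md x)\md t$, with $m_t\in\cP(\X)$ and $\int|B|\md m<\infty$, that satisfies \eqref{eq:FP} for all $h\in C_c^\infty((0,T)\times\X)$.

{\rm(iii)} For $G=(B,F)\in L^p(Q_T;\R^{d+1})$ put
\[
\cJ(G;\mu):=\iint_{Q_T}F\rho^B\md x\md t .
\]
If $G_k\rightharpoonup G$ in $L^p$, $|G_k|\le\Psi_k$ with $\Psi_k\to\Psi$ in $L^p$, and $\mu_k\to\mu$, then $\cJ(G_k;\mu_k)\to\cJ(G;\mu)$.
\end{lemma}

\begin{lemma}[Comparison with free particles]\label{lem:free}
Let $\bW=(W^1,\dots,W^N)$ be an $Nd$-dimensional Brownian motion on a filtered space. Let $X^i_t=x_i+\int_0^t\beta^i_r\md r+\sqrt2W^i_t$, where $\beta^i$ is progressively measurable, a.s.\ integrable in time, and $|\beta^i_t|\le\Psi(t,X^i_t)$.

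{\rm(i)} We have $\E\int_0^T|h(t,X^i_t)|\md t\le C\|h\|_p$ for Borel $h$, and $\E\int_r^t\Psi(u,X^i_u)^2\md u\le C(t-r)^{2\kappa}$.

{\rm(ii)} For every set $S$ of $n$ indices and every Borel set $E$ of paths in $\X^n$,
\[
\PP\big((X^i)_{i\in S}\in E\big)\le C^n\,\PP\big((x_i+\sqrt2W^i)_{i\in S}\in E\big)^{1/2}.
\]

{\rm(iii)} For $0<\tau\le t\le T$ and bounded Borel $\Xi:\X^N\times\X^N\to\R$,
\[
\E\,\Xi(\bX_{t-\tau},\bX_t)\le C\tau^{2\kappa}+\sup_{\bx\in\X^N}\frac1N\log\E\exp\big(N\,\Xi(\bx,\bx+\sqrt2\bW_\tau)\big).
\]
\end{lemma}

\subsection*{Problem Formulation}

The action set $A$ is a nonempty Borel subset of a Polish space. Our standing hypothesis is that of \cite{DW}.

\begin{assumption}\label{ass}
The map $g=(b,f):Q_T\times A\to\R^d\times\R$ is Borel, and $|g(t,x,a)|\le\Phi(t,x)$ for all $(t,x,a)$, where $\Phi\in L^p(Q_T)$ is Borel.
\end{assumption}

A weak control system $\mathbb A$ started at $\bx$ consists of a filtered probability space satisfying the usual conditions, a Brownian motion $\bW$, a progressively measurable $A$-valued process $\alpha$, and a continuous adapted solution $\bX$ of \eqref{eq:state}. By Girsanov's theorem and \eqref{eq:khas} below, each Borel feedback $\alpha_t=\theta(t,\bX_t)$ defines such a system. All costs are finite by Lemma~\ref{lem:free}(i).

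We use measurable selection in the following form \cite[Propositions 7.47 and 7.50]{BS}. Let $\ell(z,a)$ be Borel, with $z$ a finite-dimensional variable. Then $\inf_a\ell(\cdot,a)$ is Lebesgue measurable. If it is a.e.\ finite, then for each $\delta>0$ some Borel map $\theta$ satisfies $\ell(z,\theta(z))\le\inf_a\ell(z,a)+\delta$ for a.e.\ $z$.

The deterministic problem for \eqref{eq:naive} is
\[
U(\mu):=\inf_{G\in\cD}\cJ(G;\mu),\qquad
\cD:=\big\{(t,x)\mapsto g(t,x,\alpha(t))\;:\;\alpha:[0,T]\to A\text{ Borel}\big\}.
\]
Thus $U(\mu_\bx)$ is the least cost in \eqref{eq:problem} over deterministic controls. Throughout, $\bx^N\in\X^N$ denotes a sequence of initial configurations with $\mu_{\bx^N}\to\mu\in\cP(\X)$.

Section~\ref{sec:limit} identifies the limit of $V_N(\bx^N)$ and compares it with $U(\mu)$. Section~\ref{sec:moll} treats mollified coefficients, and Section~\ref{sec:shear} treats shear flows.

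\section{Interpolation Hull and Large-Population Limit}\label{sec:limit}

\subsection{Main Results}

For $\bx\in\X^n$ and $\by\in(\R^{d+1})^n$ put
\[
D_n(t,\bx,\by):=\inf_{a\in A}\max_{i\le n}|g(t,x_i,a)-y_i| .
\]
This function is Lebesgue measurable in $(t,\bx)$ and $1$-Lipschitz in $\by$.

\begin{definition}
A Borel field $G:Q_T\to\R^{d+1}$ is \emph{interpolable} if, for every $n\ge1$,
\[
D_n\big(t,\bx,(G(t,x_1),\dots,G(t,x_n))\big)=0\quad\text{for a.e. }(t,\bx)\in[0,T]\times\X^n .
\]
The set $\cH$ of these fields is the \emph{interpolation hull} of the actions. We put
\[
\cV(\mu):=\inf_{G\in\cH}\cJ(G;\mu).
\]
\end{definition}

Clearly $\cD\subset\cH$. The case $n=1$ shows that $|G|\le\Phi$ a.e.\ for $G\in\cH$, so we may regard $\cH$ as a subset of $L^p$. Closed convex hulls are taken in that space.

\begin{theorem}[Large-population limit]\label{thm:limit}
Let Assumption~\ref{ass} hold.

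{\rm(i)} For all $N$ and $\bx\in\X^N$, we have $V_N(\bx)\le\cV(\mu_\bx)\le U(\mu_\bx)$.

{\rm(ii)} If $\mu_{\bx^N}\to\mu$, then
\[
\lim_{N\to\infty}V_N(\bx^N)=\cV(\mu)=\min_{G\in\co\cH}\cJ(G;\mu).
\]
\end{theorem}

\begin{example}[Unmixing by incompressible flows]\label{ex:shear}
Let $\X=\T^2$, $A=\mathbb N$, $b(x,k)=\sin(kx^{(2)})e_1$ and $f(x)=-\cos x^{(1)}$, and let $\mu$ be uniform. The drifts are divergence free, so every deterministic control preserves $\mu$. Hence $U(\mu)=0$.

For a.e.\ $\bx\in\X^n$, Kronecker's theorem shows that the vectors $(kx_i^{(2)})_{i\le n}$, $k\in\mathbb N$, are dense in $\T^n$. Therefore
\[
\cH=\{(ve_1,f):v:Q_T\to[-1,1]\text{ Borel}\}.
\]
In particular $v$ may depend on $x^{(1)}$, although none of the given drifts does. For $v=-c\sin x^{(1)}$ with $0<c\le1$, the corresponding diffusion satisfies
\[
\frac{\md}{\md t}\E\cos X^{(1)}_t=-\E\cos X^{(1)}_t+c\,\E\sin^2X_t^{(1)} .
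\]
Thus $\E\cos X^{(1)}_t>0$ for $t>0$, and $\cV(\mu)<0=U(\mu)$.
\end{example}

In this example the common control is as powerful as separate controls for each particle. That is not the case in general. For the drifts $\pm\sin^2(kx)$, $k\in\mathbb N$, on $\T$, and a cost independent of the action, the interpolable drifts are those with $|B|\le1$ and $B(t,x)B(t,x')\ge0$ a.e. The speeds can be chosen individually, but the direction remains common.

We next determine when $\cV=U$. Let $\gamma$ be the standard Gaussian density on $\R^d$, or the uniform density on $\T^d$, and let $\xi_1,\xi_2,\dots$ be independent with law $\gamma$. Call a Borel function $h(t,x,a)$ with an $L^p(Q_T)$ envelope \emph{Glivenko--Cantelli} (GC) if, for a.e.\ $t$,
\[
\E\sup_{a\in A}\Big|\frac1N\sum_{i=1}^Nh(t,\xi_i,a)-\int h(t,x,a)\gamma(x)\md x\Big|\longrightarrow0 .
\]
We write $\cV(s,\mu)$ and $U(s,\mu)$ for the values on the time interval $[s,T]$. Everything stated for initial time $0$ applies to them after a time shift.

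\begin{theorem}[Criterion for the classical limit]\label{thm:GC}
For a drift $b$ as in Assumption~\ref{ass}, the following are equivalent.

{\rm(i)} The drift $b$ is GC.

{\rm(ii)} $\cV(s,\mu)=U(s,\mu)$ for all $s\in[0,T)$, all $\mu\in\cP(\X)$, and all GC costs $f$ with an $L^p$ envelope.

{\rm(iii)} $\cV(s,\gamma)=U(s,\gamma)$ for all $s\in[0,T)$ and all Borel costs $f(t,x,a)=\psi(t,x)+c(t,a)\gamma(x)$, where $\psi\in L^p(Q_T)$ and $c$ has an envelope in $L^p(0,T)$.
\end{theorem}

The drift of Example~\ref{ex:shear} has countably many actions and is not GC. The drift $\chi(t)q(x)\one_{\{x\ne a\}}$, $a\in\R$, of the mollification counterexample in \cite[Example 3.4]{DW} is GC, since a.s.\ no action coincides with two sample points. The advantage found there for one particle therefore vanishes for a large cloud.

\subsection{Compactness}\label{subsec:compact}

We begin with the usual chattering argument.

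\begin{lemma}\label{lem:convex}
For $\mathcal S=\cD$ and for $\mathcal S=\cH$, we have $\inf_{\mathcal S}\cJ(\cdot;\mu)=\min_{\co\mathcal S}\cJ(\cdot;\mu)$.
\end{lemma}

\begin{proof}
Let $G=\sum_j\lambda_jG_j$ be a finite convex combination of elements of $\mathcal S$. Divide $[0,T]$ into $k$ equal intervals, divide each of them in the proportions $\lambda_j$, and use $G_j$ on the $j$th pieces. The resulting fields belong to $\mathcal S$ and converge weakly to $G$ as $k\to\infty$. All fields in $\co\mathcal S$ are dominated by $\Phi$, and this set is weakly compact. Lemma~\ref{lem:FP}(iii) gives both the equality and the existence of a minimizer.
\end{proof}

For use in later sections, we let the action set and the data $g^N$ depend on $N$. Given measurable processes $X^1,\dots,X^N$ and $\alpha$, put $Y^i_t=g^N(t,X^i_t,\alpha_t)$ and
\[
\mu^N_t=\frac1N\sum_i\delta_{X^i_t},\qquad
\pi^N_t=\frac1N\sum_i\delta_{(X^i_t,Y^i_t)},\qquad
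\Lambda^N(\md t,\md\pi)=\md t\,\delta_{\pi^N_t}(\md\pi).
\]
Thus $\Lambda^N$ is a random measure of mass $T$ on $[0,T]\times\cP(\X\times\R^{d+1})$. To any such measure $\Lambda$ we associate the measure $M=\int\delta_t\otimes\pi\,\Lambda(\md t,\md\pi)$ in the variables $(t,x,y)$. It depends continuously on $\Lambda$. The \emph{barycenter} of $\Lambda$ is the conditional mean $G(t,x)$ of $y$ given $(t,x)$ under $M$.

When these objects converge in law, we use Skorokhod's representation to make the convergence almost sure. If $\sup_N\E\int|y|^2\md M^N<\infty$, truncation in $y$ then gives
\begin{equation}\label{eq:current}
\int\varphi(t,x)\cdot y\md M^N\longrightarrow\int\varphi\cdot G\md M\quad\text{in }L^1(\PP)
\end{equation}
for every bounded continuous $\varphi:Q_T\to\R^{d+1}$.

\begin{prop}\label{prop:compact}
Suppose that $|g^N|\le\Phi_N$, with $\Phi_N\to\Phi$ in $L^p(Q_T)$. Let $\mathbb A^N$ be control systems for $g^N$ started at $\bx^N$. Every subsequence has a further subsequence along which $(\mu^N_\cdot,\Lambda^N)$ converges in law to some $(\mu_\cdot,\Lambda)$, the first component in $C([0,T];\cP(\X))$. If $G=(B,F)$ is the barycenter of $\Lambda$, then almost surely:

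{\rm(a)} for $\Lambda$-a.e.\ $(t,\pi)$, the $\X$-marginal of $\pi$ is $\mu_t$;

{\rm(b)} $|G|\le\Phi$ a.e., and $\mu_t=\rho^B_t$ for all $t$, with initial law $\mu$.

\noindent Moreover, $J_N(\mathbb A^N)\to\E\,\cJ(G;\mu)$ along this subsequence.
\end{prop}

\begin{proof}
\emph{Step 1: tightness.} Recall that random probability measures are tight if their mean measures are \cite[Proposition 2.2 and its proof]{Sznitman}. By Lemma~\ref{lem:free}(ii) with $n=1$ and Jensen's inequality, the laws $N^{-1}\sum_i\operatorname{Law}(X^i)$ are tight on path space. Hence the empirical measures of the paths are tight, and so are the flows $\mu^N_\cdot$. Lemma~\ref{lem:free}(i) gives $\E\int|y|^2\md M^N\le C$, so the measures $\E M^N$ are tight. Applying the recalled fact twice, we find that $\E\Lambda^N$ and then the laws of $\Lambda^N$ are tight.

Take a limit point. Let $\mathsf d$ be a bounded metric for $\cP(\X)$, and let $\pi^\X$ be the $\X$-marginal of $\pi$. The identity $\int\mathsf d(\pi^\X,\mu^N_t)\md\Lambda^N=0$ passes to the limit, which proves (a). In particular, the $(t,x)$-marginal of $M$ is $m=\mu_t(\md x)\md t$.

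\emph{Step 2: the envelope.} By Lemma~\ref{lem:free}(i), $\E\int|h|\md m\le C\|h\|_p$ for $h\in C_c(Q_T)$. Thus $\E m$ has a density in $L^{p'}$, and the bound holds for all Borel $h$. For $h\in C_c(Q_T)$, Fatou's lemma gives
\[
\E\int(|y|-h)^+\md M\le\liminf_N\E\int|\Phi_N-h|\md M^N\le C\|\Phi-h\|_p .
\]
Letting $h\to\Phi$ in $L^p$, we obtain $|y|\le\Phi(t,x)$ $M$-a.e. We may therefore choose $G$ with $|G|\le\Phi$, and then $\int|B|\md m<\infty$ a.s.

\emph{Step 3: the equation.} Let $h\in C_c^\infty((0,T)\times\X)$. Apply It\^o's formula to $\cR h(t,X^i_t)$ and average over $i$. The martingale term has variance $O(1/N)$, because the $W^i$ are independent. By \eqref{eq:current}, the identity \eqref{eq:FP} holds a.s. Both sides are continuous under uniform convergence of $h$, so it holds a.s.\ for all such $h$ at once. Lemma~\ref{lem:FP}(ii) and continuity in $t$ give (b). The convergence of the costs is \eqref{eq:current} with $\varphi=(0,1)$.
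\end{proof}

\subsection{Proof of Theorem~\ref{thm:limit}}

At any given time, any $n$ particles are subject to the same action. The next lemma shows that this constraint survives in the limit, although $g$ has no continuity.

\begin{lemma}\label{lem:hull}
Let $g^N=g$. Let $\Lambda^N$ be built from arbitrary measurable processes $X^1,\dots,X^N,\alpha$, and suppose that $\Lambda^N\to\Lambda$ in law along a subsequence. Assume that:

{\rm(a)} for each $n$, the measures $\operatorname{Law}(X^{i_1}_t,\dots,X^{i_n}_t)\md t$, over all $N$ and all distinct indices, are uniformly absolutely continuous with respect to Lebesgue measure;

{\rm(b)} almost surely there is a Borel function $\rho$, positive a.e.\ on $Q_T$, such that $\pi^\X=\rho_t(x)\md x$ for $\Lambda$-a.e.\ $(t,\pi)$.

\noindent Then the barycenter of $\Lambda$ belongs to $\co\cH$ almost surely.
\end{lemma}

\begin{proof}
\emph{Step 1: the constraint on $n$ points.} Fix $n$ and put
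\[
\Theta^N=\E\int\delta_t\otimes\pi^{\otimes n}\,\Lambda^N(\md t,\md\pi).
\]
Define $\Theta$ from $\Lambda$ in the same way. These are measures of mass $T$ in the variables $(t,\bx,\by)$, and $\Theta^N\to\Theta$.

Let $\eta>0$. Apply Lusin's theorem to the countably many functions $D_n(\cdot,\cdot,\by)$ with $\by$ rational. This gives a closed set $K\subset[0,T]\times\X^n$ on which all of them are continuous. By (a), we may take its complement so small that it has mass at most $\eta$ under each measure in (a). Since $D_n$ is $1$-Lipschitz in $\by$, the set
\[
Z=\{(t,\bx,\by):(t,\bx)\in K,\ D_n(t,\bx,\by)=0\}
\]
is closed. The function $D_n$ vanishes at every tuple drawn from $\pi^N_t$, because $\alpha_t$ fits that tuple exactly. The proportion of tuples with a repeated index is at most $n^2/N$. Hence $\Theta^N(Z)\ge T-\eta-Tn^2/N$, and the portmanteau theorem gives $\Theta(Z)\ge T-\eta$.

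Letting $\eta\downarrow0$ along a sequence, we see that $\Theta$ is carried by a Borel set $Z_n\subset\{D_n=0\}$. Thus, almost surely,
\begin{equation}\label{eq:carried}
(\delta_t\otimes\pi^{\otimes n})(Z_n)=1\quad\text{for all $n$ and $\Lambda$-a.e. }(t,\pi).
\end{equation}

\emph{Step 2: decomposition into interpolable fields.} Fix a realization satisfying (b) and \eqref{eq:carried}. The time marginal of $\Lambda$ is Lebesgue measure. So $\Lambda$ is the image of Lebesgue measure on $[0,T]\times[0,1]$ under a Borel map $(t,u)\mapsto(t,\pi_{t,u})$. By (b), there is a Borel kernel $\nu$ with
\[
\pi_{t,u}(\md x,\md y)=\rho_t(x)\md x\,\nu_{t,u,x}(\md y)\quad\text{for a.e. }(t,u).
\]
Write $\nu_{t,u,x}$ as the image of Lebesgue measure on $[0,1]$ under $v\mapsto G^{u,v}(t,x)$, where this map is Borel in all four variables.

Since $\rho>0$ a.e., \eqref{eq:carried} has the following consequence for a.e.\ $u$. For all $n$ and a.e.\ $(t,\bx)$, the product measure $\bigotimes_i\nu_{t,u,x_i}$ is carried by the closed set $\{\by:D_n(t,\bx,\by)=0\}$. That set therefore contains the whole product $\prod_i\operatorname{supp}\nu_{t,u,x_i}$. By Fubini's theorem, for a.e.\ $(u,v)$ we also have $G^{u,v}(t,x)\in\operatorname{supp}\nu_{t,u,x}$ for a.e.\ $(t,x)$. Hence $G^{u,v}\in\cH$ for a.e.\ $(u,v)$.

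As $\rho$ does not depend on $u$, the barycenter equals $\int_0^1\!\int_0^1G^{u,v}\md u\md v$. It belongs to $\co\cH$ by the Hahn--Banach theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
\emph{Step 1: upper bound.} Fix $N$, $\bx$ and $G=(B,F)\in\cH$. For $\delta>0$, select a Borel feedback $\theta_\delta$ such that
\[
\max_{i\le N}|g(t,z_i,\theta_\delta(t,\bz))-G(t,z_i)|\le\delta\quad\text{for a.e. }(t,\bz).
\]
Start from the free motion $\bX=\bx+\sqrt2\bW$, which spends no time in the exceptional set. Let $Z^\delta$ and $Z$ be the Girsanov densities that produce the drifts $b(t,X^i_t,\theta_\delta(t,\bX_t))$ and $B(t,X^i_t)$, respectively. These drifts differ by at most $\delta$, so $Z^\delta\to Z$ in probability. By \eqref{eq:khas} the densities are bounded in $L^4(\PP)$, so they converge in $L^2(\PP)$.

The two accumulated costs differ by at most $\delta T$. Both are dominated by $N^{-1}\sum_i\int_0^T\Phi(t,X^i_t)\md t\in L^2(\PP)$. Hence the cost of $\theta_\delta$ tends to
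\[
\frac1N\sum_i\cJ(G;\delta_{x_i})=\cJ(G;\mu_\bx).
\]
This proves (i). With Lemma~\ref{lem:FP}(iii), it also gives $\limsup_NV_N(\bx^N)\le\cV(\mu)$.

\emph{Step 2: lower bound.} Choose systems with $J_N(\mathbb A^N)\le V_N(\bx^N)+1/N$. Apply Proposition~\ref{prop:compact} to a subsequence that realizes the lower limit. Hypothesis (b) of Lemma~\ref{lem:hull} holds with $\rho=\rho^B$. To check (a), let $E\subset[0,T]\times\X^n$ be Borel, with time sections $E_t$. For $0<\tau<T$, Lemma~\ref{lem:free}(ii) and \eqref{eq:heat} give
\[
\int_0^T\PP\big((X^{i_1}_t,\dots,X^{i_n}_t)\in E_t\big)\md t\le\tau+C_n\tau^{-nd/4}|E|^{1/2}.
\]
So the lemma applies, and $G\in\co\cH$ a.s. By Lemma~\ref{lem:convex},
\[
\liminf_NV_N(\bx^N)=\E\,\cJ(G;\mu)\ge\min_{\co\cH}\cJ(\cdot;\mu)=\cV(\mu).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:GC}}

We use the preservation theorem of van der Vaart and Wellner \cite[Theorem 3]{vdVW}: if $\mathcal F_1,\dots,\mathcal F_k$ are Glivenko--Cantelli classes for $\gamma$ and $\varphi:\R^k\to\R$ is continuous, then $\varphi(\mathcal F_1,\dots,\mathcal F_k)$ is Glivenko--Cantelli for $\gamma$, provided it has an integrable envelope. For classes with an integrable envelope, uniform convergence in mean and almost surely are equivalent, by the reverse submartingale theorem.

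\smallskip
\noindent\emph{{\rm(i)}$\Rightarrow${\rm(ii)}.} Let $G\in\cH$. By the preservation theorem, $|g(t,x,a)-G(t,x)|$ is GC. Interpolability says that, for a.e.\ $t$, the infimum over $a$ of its empirical mean is a.s.\ zero for every $N$. Therefore
\[
\inf_a\int|g(t,x,a)-G(t,x)|\gamma(x)\md x=0\quad\text{for a.e. }t.
\]
Measurable selection gives fields in $\cD$ that converge to $G$ in $L^1(\gamma\md x\md t)$. They are dominated by $\Phi$, so they converge in $L^p$. Lemma~\ref{lem:FP}(iii) yields $\cV=U$.

\smallskip
\noindent\emph{{\rm(ii)}$\Rightarrow${\rm(iii)}.} The costs in (iii) are GC by the ordinary law of large numbers.

\smallskip
\noindent\emph{{\rm(iii)}$\Rightarrow${\rm(i)}.} Suppose that $b$ is not GC, and let $\Phi$ be its envelope. We construct a cost that violates (iii).

\emph{Step 1: detection by a gradient.} Put $\phi_j=\sqrt\gamma\sin x^{(j)}$ and $\tilde\phi_j=\sqrt\gamma\cos x^{(j)}$. Then
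\[
b\cdot e_j=\gamma^{-1/2}\big(\cos x^{(j)}\,\nabla\phi_j\cdot b-\sin x^{(j)}\,\nabla\tilde\phi_j\cdot b\big).
\]
The function $\gamma^{-1/2}$ is $\gamma$-integrable. So is $\gamma^{-1/2}(|\nabla\phi_j|+|\nabla\tilde\phi_j|)\Phi(t,\cdot)$ for a.e.\ $t$. By the preservation theorem, $h:=\nabla\phi\cdot b$ fails to be GC for some $\phi$ among the $\phi_j,\tilde\phi_j$. Put
\[
\bar h(t,a)=\int h(t,x,a)\gamma(x)\md x,\qquad S_N(t,a)=\bar h(t,a)-\frac1N\sum_ih(t,\xi_i,a).
\]
The quantities $\E\sup_a(\pm S_N(t,a))$ are nonnegative. They are nonincreasing in $N$, since $S_{N+1}$ is the average of its versions with one sample left out. For a fixed action $a_0$,
\[
\sup_a|S_N|\le\sup_aS_N+\sup_a(-S_N)+2|S_N(t,a_0)|,
\]
and the last term tends to zero in mean. After changing the sign of $\phi$ if necessary, the integrable function $e(t):=\lim_N\E\sup_aS_N(t,a)$ is thus positive on a set of positive measure. Choose $s\in(0,T)$ with $e(s)>0$ that is a Lebesgue point of $e$ and of $t\mapsto\|\Phi(t,\cdot)\|_p$.

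\emph{Step 2: the cost.} For $0<\delta<T-s$ and $t\ge s$, let $\chi(t)=(1-(t-s)/\delta)^+$ and $w=\gamma/\int\gamma^2$, and put
\[
\psi=-(\partial_t+\Delta)(\chi\phi),\qquad f(t,x,a)=\psi(t,x)-\chi(t)\bar h(t,a)w(x).
\]
Extended by zero to $t<s$, this cost has the form required in (iii). We work on $[s,T]$ with initial law $\gamma$. For a field $G=(B,F)$, let $\ell_G=\chi\nabla\phi\cdot B+F-\psi$. Since $\cR\psi=\chi\phi$, the identity \eqref{eq:FP} gives
\[
\cJ(G;\gamma)=\int\phi\gamma+\iint\ell_G\,\rho^B .
\]
For $G\in\cH$, the case $n=1$ of interpolability shows that $|B|\le\Phi$ and $\|\ell_G(t,\cdot)\|_p\le C\chi(t)\|\Phi(t,\cdot)\|_p$, with $C$ independent of $\delta$. By Lemma~\ref{lem:FP}(i), $\|\rho^B_t-\gamma\|_{p'}\to0$ as $t\downarrow s$, uniformly over $|B|\le\Phi$. Hence, as $\delta\downarrow0$,
\begin{equation}\label{eq:short}
\cJ(G;\gamma)=\int\phi\gamma+\iint\ell_G\,\gamma+o(\delta)\quad\text{uniformly in }G\in\cH .
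\end{equation}
For $G\in\cD$, the double integral in \eqref{eq:short} vanishes by the choice of $w$. Thus $U(s,\gamma)=\int\phi\gamma+o(\delta)$.

\emph{Step 3: a better interpolable field.} Fix $\delta$. Take the motionless particles $X^i_t=\xi_i$, and select $\alpha_t$ within $1/N$ of maximizing $S_N(t,\cdot)$. Since $N^{-1}\sum_iw(\xi_i)\to1$ in mean,
\[
\E\,\frac1N\sum_i\int_s^T\chi(t)\big[h(t,\xi_i,\alpha_t)-\bar h(t,\alpha_t)w(\xi_i)\big]\md t\longrightarrow-\int_s^T\chi e\md t .
\]
As in Step 1 of Proposition~\ref{prop:compact}, the associated $\Lambda^N$ are tight, with bounded second moments in $y$. Any limit satisfies the hypotheses of Lemma~\ref{lem:hull} with $\rho_t=\gamma$. Its barycenter $G$ lies in $\co\cH$ a.s., and \eqref{eq:current} gives $\E\iint\ell_G\gamma=-\int\chi e$. The functional $G\mapsto\iint\ell_G\gamma$ is affine and continuous, so
\[
\inf_{G\in\cH}\iint\ell_G\,\gamma\le-\int_s^T\chi e\md t=-\tfrac12e(s)\delta+o(\delta).
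\]
By \eqref{eq:short}, $\cV(s,\gamma)<U(s,\gamma)$ for small $\delta$. This completes the proof. \qed

\section{Mollification and the Interparticle Scale}\label{sec:moll}

We use the scheme of \cite[Section 3]{DW}. Let $\zeta$ be a smooth probability density supported in the unit ball of $\R^{1+d}$, and let $\zeta_\eps=\eps^{-d-1}\zeta(\cdot/\eps)$. Extend functions by zero to $t\notin[0,T]$, and put $g_\eps(\cdot,\cdot,a)=\zeta_\eps*g(\cdot,\cdot,a)$. These data have the envelope $\zeta_\eps*\Phi$, which tends to $\Phi$ in $L^p$. Let $V_{N,\eps}$ be the value of \eqref{eq:problem} for $g_\eps$.

\subsection{Main Results}

Since $L^p$ is separable, there is a countable set $A_0\subset A$ such that $\{g(\cdot,\cdot,a)\}_{a\in A_0}$ is $L^p$-dense in $\{g(\cdot,\cdot,a)\}_{a\in A}$. If $A$ is countable, we take $A_0=A$. Let $\cD_0$ and $U_0$ be $\cD$ and $U$ for the action set $A_0$.

\begin{theorem}[Sharp mollification scale]\label{thm:moll}
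Let $\mu_{\bx^N}\to\mu$.

{\rm(i)} Under Assumption~\ref{ass}, if $\eps_N\to0$ and $N\eps_N^d\to\infty$, then $V_{N,\eps_N}(\bx^N)\to U_0(\mu)$. In particular, the limit is $U(\mu)$ when $A$ is countable.

{\rm(ii)} There are bounded data satisfying Assumption~\ref{ass}, with $A$ countable and $b=0$, such that
\[
\liminf_NV_{N,\eps_N}(\bx^N)<U(\mu)
\]
for every sequence $\eps_N\to0$ with $\liminf_NN\eps_N^d<\infty$.
\end{theorem}

\begin{remark}
The set $A_0$ also explains the one-particle counterexample of \cite{DW}. The value $g_\eps(t,x,a)$ depends continuously on $g(\cdot,\cdot,a)\in L^p$, so $A$ and $A_0$ give the same mollified Hamiltonian. By \cite[Theorems 2.1 and 3.3]{DW}, the mollified one-particle values on $\R^d$ therefore always converge, and their limit is the value for $A_0$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:moll}}

Write $\eps=\eps_N$. Steps 1--3 prove (i), and Step 4 proves (ii).

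\smallskip
\emph{Step 1: upper bound.} Let $\alpha:[0,T]\to A_0$ be Borel with finitely many values. Then $g_\eps(t,x,\alpha(t))\to g(t,x,\alpha(t))$ in $L^p$. The fields of such controls are dense in $\cD_0$, by dominated convergence. Theorem~\ref{thm:limit}(i) and Lemma~\ref{lem:FP}(iii) give $\limsup_NV_{N,\eps}(\bx^N)\le U_0(\mu)$.

\smallskip
\emph{Step 2: a uniform law of large numbers under control.} Take any control systems for $g_\eps$. Fix $\varphi\in C_c^1((0,T)\times\X;\R^{d+1})$, and let $\tau>0$ be so small that $\varphi=0$ for $t\le\tau$. For a flow of measures $\nu$, put $(S_\tau\nu)_t=\one_{\{t>\tau\}}P_\tau\nu_{t-\tau}$. Define
\[
\mathcal E_N=\int_0^T\sup_{a\in A}\Big|\int\varphi(t,\cdot)\cdot g_\eps(t,\cdot,a)\md\big(\mu^N_t-(S_\tau\mu^N)_t\big)\Big|\md t .
\]
By the choice of $A_0$, this supremum and the one defining $\sigma_\eps$ below are the same over $A$ and over $A_0$. We claim that, for every $L>0$,
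\begin{equation}\label{eq:ULLN}
\limsup_N\E\,\mathcal E_N\le C_\varphi\|\Phi\one_{\{\Phi>L\}}\|_p+C_{\varphi,L}\,\tau^\kappa .
\end{equation}

Split $g$ into $g\one_{\{\Phi>L\}}$ and $g'=g\one_{\{\Phi\le L\}}$. Mollification and $P_\tau$ are contractions on $L^p$. So, by Lemma~\ref{lem:free}(i), the first part contributes at most the first term of \eqref{eq:ULLN}.

The functions $\varphi(t,\cdot)\cdot g'_\eps(t,\cdot,a)$ are supported in a fixed compact set, bounded by some $C_1=C_1(\varphi,L,\zeta)$, and $C_1/\eps$-Lipschitz. Given $\eta>0$, approximate them by step functions on a grid of mesh comparable to $\eta\eps/C_1$, with values in $\frac\eta2\mathbb Z\cap[-C_1,C_1]$. This gives a finite set $\mathcal N=-\mathcal N$ that approximates each of them uniformly within $\eta$, and
\[
\log|\mathcal N|\le C_{\varphi,L,\eta}\,\eps^{-d}=o(N).
\]
Apply Lemma~\ref{lem:free}(iii) to
\[
\Xi(\bx,\bz)=\tau^\kappa\max_{u\in\mathcal N}\frac1N\sum_i\big(u(z_i)-P_\tau u(x_i)\big).
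\]
By Hoeffding's lemma, the logarithmic term there is at most $N^{-1}\log|\mathcal N|+C_1^2\tau^{2\kappa}/2$. The contribution of $g'$ to $\E\,\mathcal E_N$ is thus at most
\[
T\big(2\eta+\tau^{-\kappa}N^{-1}\log|\mathcal N|+(C+C_1^2/2)\tau^\kappa\big).
\]
Letting $N\to\infty$ and then $\eta\downarrow0$ proves \eqref{eq:ULLN}.

\smallskip
\emph{Step 3: lower bound.} For $\psi\in L^{p'}(Q_T;\R^{d+1})$ put
\[
\sigma_\eps(\psi)=\int_0^T\sup_{a\in A_0}\int\psi(t,x)\cdot g_\eps(t,x,a)\md x\md t,
\]
and define $\sigma_0$ in the same way with $g$. Then $\sigma_0(\psi)=\sup_{G\in\cD_0}\iint\psi\cdot G$. All these functionals are $\|\Phi\|_p$-Lipschitz. Moving the supremum inside the convolution and changing variables gives
\[
\sigma_\eps(\psi)\le\iint\zeta_\eps(r,z)\,\sigma_0\big(\psi(\cdot+r,\cdot+z)\big)\md z\md r .
\]
Since translations are continuous in $L^{p'}$, we get $\limsup_{\eps\to0}\sigma_\eps(\psi)\le\sigma_0(\psi)$.

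Choose $1/N$-optimal systems. Apply Proposition~\ref{prop:compact} to a subsequence realizing $\liminf_NV_{N,\eps}(\bx^N)$, and write $\rho=\rho^B$. By the definition of $\mathcal E_N$,
\[
\E\Big(\int\varphi\cdot y\md M^N-\sigma_\eps(\varphi\,S_\tau\mu^N)\Big)^+\le\E\,\mathcal E_N .
\]
Bounded convergence gives $\varphi\,S_\tau\mu^N\to\varphi\,S_\tau\rho$ in $L^{p'}$. By \eqref{eq:current} and Fatou's lemma,
\[
\E\Big(\iint\varphi\cdot G\,\rho-\sigma_0(\varphi\,S_\tau\rho)\Big)^+
\]
is at most the right side of \eqref{eq:ULLN}. Let $\tau\downarrow0$, so that $S_\tau\rho\to\rho$ in $L^{p'}$, and then let $L\to\infty$. We obtain $\iint\varphi\rho\cdot G\le\sigma_0(\varphi\rho)$ a.s.

This holds simultaneously for a countable set of $\varphi$ that approximates every element of $C_c((0,T)\times\X;\R^{d+1})$ uniformly, with supports in a common compact set. Since $\rho\in L^{p'}$ is positive a.e., the corresponding functions $\varphi\rho$ are dense in $L^{p'}$. By the Hahn--Banach theorem, $G\in\co\cD_0$ a.s. Lemma~\ref{lem:convex} gives $\E\,\cJ(G;\mu)\ge U_0(\mu)$, and (i) follows.

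\smallskip
\emph{Step 4: sharpness.} Let $K=[0,1]^d$ and $K'=[\frac14,\frac34]^d$. Choose $c>0$ with $P_t\mu\ge c$ on $[T/4,T]\times K$. Let $A$ consist of the finite unions $S$ of closed dyadic cubes in $K$, including the empty set. Put $b=0$ and
\[
f(t,x,S)=\one_{[T/4,T]}(t)\big(\one_S(x)-c|S|\one_K(x)\big).
\]
Then $\int f(t,\cdot,S)P_t\mu\ge0$, with equality for $S=\emptyset$. Hence $U(\mu)=0$.

Let $O_t$ be the set of points of $K$ at distance greater than $\eps$ from all particles. For $t\in[T/2,3T/4]$, choose the first $S$, in a fixed enumeration of $A$, with $S\subset O_t$ and $|S|\ge|O_t|/2$. At other times choose $S=\emptyset$. For small $\eps$, the mollification of $\one_S$ vanishes at every particle, and therefore
\[
V_{N,\eps}(\bx^N)\le-\frac c2\int_{T/2}^{3T/4}\E\big[|O_t|\,\mu^N_t(K')\big]\md t .
\]
The particles are independent, and their densities are uniformly bounded on this time interval. Thus $\E|O_t|\ge(1-C\eps^d)^N$, and $\mu^N_t(K')\to P_t\mu(K')\ge c2^{-d}$ in probability. Along a subsequence on which $N\eps^d$ is bounded, the right side has a strictly negative upper limit. This proves (ii). \qed

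\section{Shear Flows with Exponentially Many Wavenumbers}\label{sec:shear}

Example~\ref{ex:shear} uses arbitrarily large wavenumbers. We now determine what can be done with wavenumbers of a prescribed size.

\subsection{Main Results}

Let $\X=\T^2$, $s_k(x)=\sin(kx^{(2)})$ and $b(x,k)=s_k(x)e_1$. Let $f\in C(Q_T)$ be independent of the action. The $N$-particle problem uses the action set $A_N=\{K_N+1,\dots,2K_N\}$. Put
\[
\Gamma(\lambda)=\log\frac1{2\pi}\int_0^{2\pi}e^{\lambda\sin\theta}\md\theta,\qquad I(v)=\sup_{\lambda\in\R}\big(\lambda v-\Gamma(\lambda)\big).
\]
The derivative $\Gamma'$ is a diffeomorphism of $\R$ onto $(-1,1)$. So $I$ is convex, is smooth on $(-1,1)$, and vanishes only at $0$. For $R\in[0,\infty]$, call a Borel function $v:Q_T\to[-1,1]$ \emph{$R$-admissible} for $\mu$ if
\begin{equation}\label{eq:budget}
\int_{\T^2}I(v(t,x))\,\rho^{ve_1}_t(x)\md x\le R\quad\text{for a.e. }t.
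\end{equation}

\begin{theorem}[Entropy-constrained limit]\label{thm:shear}
In this setting, suppose that $K_N\to\infty$, $N^{-1}\log K_N\to R\in[0,\infty]$ and $\mu_{\bx^N}\to\mu$. Then
\[
\lim_NV_N(\bx^N)=\cV_R(\mu):=\inf\Big\{\iint_{Q_T}f\rho^{ve_1}\md x\md t\;:\;v\text{ is $R$-admissible for }\mu\Big\}.
\]
\end{theorem}

For $R=0$ only $v=0$ is admissible, and the cloud diffuses freely. For $R=\infty$ all the drifts of Example~\ref{ex:shear} are available. For every $R>0$, the field $-c\sin x^{(1)}$ of that example is admissible when $c>0$ is small. With the cost and the uniform initial law used there, $\cV_R(\mu)<0$ therefore holds if and only if $R>0$.

The proof uses two elementary averaging estimates. If $u(x,\theta)$ is smooth on $\T^2\times\T$ and $\bar u$ is its average in $\theta$, then
\begin{equation}\label{eq:osc1}
\Big|\int u(x,kx^{(2)})\md x-\int\bar u\md x\Big|\le C\|u\|_{C^2}\,k^{-2}.
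\end{equation}
Call $k,l$ \emph{$N$-resonant} if $|mk+m'l|\le N$ for some integers $(m,m')\ne(0,0)$ with $|m|,|m'|\le N$. If $k,l$ are not $N$-resonant, $u(x,\theta,\theta')$ is smooth, and $\bar u$ is its average in $(\theta,\theta')$, then
\begin{equation}\label{eq:osc2}
\Big|\int u(x,kx^{(2)},lx^{(2)})\md x-\int\bar u\md x\Big|\le C\|u\|_{C^6}\,N^{-2}.
\end{equation}
Indeed, up to normalization, the two differences are the sums of the Fourier coefficients of $u$ at the nonzero frequencies $(0,-mk,m)$ and $(0,-mk-m'l,m,m')$, respectively. In the second case all these frequencies have length greater than $N$.

\subsection{Proof of the Lower Bound}

Choose $1/N$-optimal systems and take any subsequence as in Proposition~\ref{prop:compact}. All the $M^N$ are carried by the closed set $\{|y_1|\le1,\ y_2=0,\ y_3=f(t,x)\}$. So the barycenter is $(ve_1,f)$ for a random $v$ with $|v|\le1$. Write $\rho=\rho^{ve_1}$. We show that \eqref{eq:budget} holds a.s.; we may assume $R<\infty$.

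For a smooth function $\lambda:\T^2\to\R$, put
\begin{equation}\label{eq:tilt}
q(x,\theta)=\exp\big(\lambda(x)\sin\theta-\Gamma(\lambda(x))\big),\qquad q_k(x)=q(x,kx^{(2)}).
\end{equation}
The average of $q$ in $\theta$ is $1$. By \eqref{eq:osc1}, for fixed $\tau>0$ we have $P_\tau q_k=1+O(k^{-2})$ uniformly on $\T^2$. Let
\[
\Xi(\bz)=\Big(\max_{k\in A_N}\frac1N\sum_i\log q_k(z_i)-R\Big)^+ .
\]
Uniformly in $\bx$,
\[
\E\exp\big(N\Xi(\bx+\sqrt2\bW_\tau)\big)\le1+K_Ne^{-NR}\big(1+O(K_N^{-2})\big)^N=e^{o(N)}.
\]
Apply Lemma~\ref{lem:free}(iii), let $N\to\infty$, and then let $\tau\downarrow0$. We obtain $\E\,\Xi(\bX_t)\to0$ for every $t>0$. The functions $\Xi$ are bounded uniformly in $N$, and they dominate the expression with $k=\alpha_t$. Hence \eqref{eq:current} gives, for each continuous $\chi\ge0$,
\[
\int_0^T\chi(t)\Big[\int\big(\lambda v_t-\Gamma(\lambda)\big)\rho_t\md x-R\Big]\md t\le0\quad\text{a.s.}
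\]
Take countable uniformly dense families of $\chi$ and $\lambda$. Then a.s., for a.e.\ $t$, the bracket is nonpositive for all continuous $\lambda$, and so for all bounded Borel $\lambda$. Choose $\lambda(x)$ to maximize $\lambda v_t(x)-\Gamma(\lambda)$ over $[-n,n]$. Monotone convergence as $n\to\infty$ gives \eqref{eq:budget}.

Every limit point of $V_N(\bx^N)$ is thus of the form $\E\iint f\rho^{ve_1}$ with $v$ a.s.\ admissible. This proves $\liminf_NV_N(\bx^N)\ge\cV_R(\mu)$. For $R=0$ it proves the whole theorem, since then $v=0$.

\subsection{Proof of the Upper Bound}

Let $R>0$. Fix an $R$-admissible $v$ and write $\rho=\rho^{ve_1}$. We steer the empirical current towards $v_t\rho_t$. For a signed measure $j$, let
\[
\|j\|_*=\sup\Big\{\int\varphi\md j:\|\varphi\|_\infty\le1,\ [\varphi]_{C^{1/2}}\le1\Big\}.
\]
This norm is bounded by the total variation. Put
\[
j_k(\bz)=\frac1N\sum_is_k(z_i)\delta_{z_i},\qquad
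\Delta^N_t(\bz)=\min_{k\in A_N}\|j_k(\bz)-v_t\rho_t\|_*\le2 .
\]
Our feedback chooses the smallest minimizing $k$. We first estimate $\Delta^N_t$ for independent particles.

\begin{lemma}\label{lem:cover}
Let $t>0$ satisfy the inequality in \eqref{eq:budget}, and let $\tau>0$. Then
\[
\limsup_N\sup_{\bx\in\X^N}\Big(\E\,\Delta^N_t(\bx+\sqrt2\bW_\tau)-\|P_\tau\mu_\bx-\rho_t\|_1\Big)\le0 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a smooth target.} By compactness, it suffices to consider a subsequence of configurations $\bx$ with $\mu_\bx\to\nu$. Then $P_\tau\mu_\bx\to\bar\rho:=P_\tau\nu>0$ uniformly. Let $w_0=v_t\min(1,\rho_t/\bar\rho)$. By convexity, $I(cz)\le cI(z)$ for $0\le c\le1$. Therefore
\[
\int I(w_0)\bar\rho\le\int I(v_t)\rho_t\le R,\qquad\|w_0\bar\rho-v_t\rho_t\|_1\le\|\bar\rho-\rho_t\|_1 .
\]
Fix $\eta>0$. Multiply $w_0$ by a constant slightly below $1$ and then mollify. This gives a smooth $w$ with
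\[
\max|w|<1,\qquad\|(w-w_0)\bar\rho\|_1\le\eta,\qquad H:=\int I(w)\bar\rho<R .
\]
Fix $H'\in(H,R)$. Write $\boldsymbol\xi=\bx+\sqrt2\bW_\tau$. It remains to show that, with probability tending to $1$, some $k\in A_N$ satisfies $\|j_k(\boldsymbol\xi)-w\bar\rho\|_*\le\eta$.

\emph{Step 2: first moment.} Use \eqref{eq:tilt} with $\lambda=(\Gamma')^{-1}(w)$. The averages in $\theta$ of $q$, $q\sin\theta$ and $q\log q$ are $1$, $w$ and $I(w)$. Let
\[
L_k=\prod_iq_k(\xi_i),\qquad E_k=\big\{\|j_k(\boldsymbol\xi)-w\bar\rho\|_*\le\eta,\ L_k\le e^{NH'}\big\}.
\]
All limits in the rest of the proof are uniform over the wavenumbers considered. Since $K_N$ grows at least exponentially, \eqref{eq:osc1} gives $\E L_k=(1+O(K_N^{-2}))^N\to1$.

Under the probability $L_k\PP/\E L_k$, the $\xi_i$ remain independent. For smooth $\varphi$, the variables $\int\varphi\md j_k$ and $N^{-1}\log L_k$ then have variance $O(1/N)$. By \eqref{eq:osc1}, their means tend to $\int\varphi w\bar\rho$ and $H$. The test functions in the definition of $\|\cdot\|_*$ can be approximated uniformly, to any accuracy, by finitely many smooth functions. Chebyshev's inequality now gives $\E[L_k\one_{E_k}]\to1$.

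\emph{Step 3: second moment.} For large $N$ we have $K_N>N$, so a resonance between elements of $A_N$ requires $m'\ne0$. Each $k$ is therefore $N$-resonant with at most $(2N+1)^3$ values of $l$. A greedy choice gives a set $A'\subset A_N$ with no resonance between distinct elements and
\[
|A'|\ge\frac{K_N}{(2N+1)^3+1}.
\]
In particular, $e^{NH'}/|A'|\to0$. For distinct $k,l\in A'$, \eqref{eq:osc2} gives $\E[L_kL_l]=(1+O(N^{-2}))^N\to1$. So $Z=|A'|^{-1}\sum_{k\in A'}L_k\one_{E_k}$ satisfies
\[
\E Z\to1,\qquad\E Z^2\le(1+o(1))\big(1+e^{NH'}/|A'|\big)\to1 .
\]
Hence $\PP(\bigcup_kE_k)\ge(\E Z)^2/\E Z^2\to1$. On this union, $\Delta^N_t(\boldsymbol\xi)\le2\eta+\|\bar\rho-\rho_t\|_1$. Since $\eta$ is arbitrary, the lemma follows.
\end{proof}

Now let $\bX$ be driven by the feedback above. Take a subsequence as in Proposition~\ref{prop:compact}, with limiting random flow $\tilde\rho$. Its drift is bounded by $1$. Put $\omega(t)=\E\|\tilde\rho_t-\rho_t\|_1$. We show that $\omega=0$.

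Moving one point changes $\Delta^N_t$ by at most $2/N$. Let
\[
\Xi(\bx,\bz)=\tau^\kappa\big(\Delta^N_t(\bz)-\E\,\Delta^N_t(\bx+\sqrt2\bW_\tau)\big).
\]
By the bounded differences inequality \cite{McDiarmid} in its exponential form, the logarithmic term in Lemma~\ref{lem:free}(iii) is at most $\tau^{2\kappa}/2$. Together with Lemma~\ref{lem:cover}, this gives, for a.e.\ $t$ and all $\tau\in(0,t)$,
\[
\limsup_N\E\,\Delta^N_t(\bX_t)\le\E\|P_\tau\tilde\rho_{t-\tau}-\rho_t\|_1+C\tau^\kappa .
\]
Duhamel's formula yields $\|P_\tau\tilde\rho_{t-\tau}-\tilde\rho_t\|_1\le C\sqrt\tau$. Letting $\tau\downarrow0$, we obtain
\begin{equation}\label{eq:track}
\limsup_N\E\,\Delta^N_t(\bX_t)\le\omega(t)\quad\text{for a.e. }t.
\end{equation}

On the other hand, It\^o's formula for the heat kernel gives, for $\eta>0$,
\[
P_\eta(\mu^N_t-\rho_t)=P_{t+\eta}(\mu_{\bx^N}-\mu)-\int_0^t\partial_1P_{t+\eta-r}\big(j_{\alpha_r}(\bX_r)-v_r\rho_r\big)\md r+\mathcal M^N_t,
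\]
where $\sup_x\E|\mathcal M^N_t(x)|^2\le C_\eta/N$. The standard bound $\|\partial_1P_u\varphi\|_{C^{1/2}}\le Cu^{-3/4}\|\varphi\|_\infty$ implies, by duality, $\|\partial_1P_uj\|_1\le Cu^{-3/4}\|j\|_*$. Therefore
\[
\E\|P_\eta(\mu^N_t-\rho_t)\|_1\le o(1)+C\int_0^t(t-r)^{-3/4}\,\E\,\Delta^N_r(\bX_r)\md r .
\]
Let $N\to\infty$, using \eqref{eq:track} and $\Delta^N_r\le2$, and then let $\eta\downarrow0$. The result is
\[
\omega(t)\le C\int_0^t(t-r)^{-3/4}\omega(r)\md r .
\]
Since $\omega$ is bounded, the singular Gronwall lemma gives $\omega=0$. The costs of our feedback thus converge to $\iint f\rho$. Taking the infimum over $v$ gives $\limsup_NV_N(\bx^N)\le\cV_R(\mu)$, which completes the proof of Theorem~\ref{thm:shear}. \qed

\appendix
\section{Proofs of Lemmas~\ref{lem:FP} and~\ref{lem:free}}\label{app}

The arguments rest on Girsanov's theorem and Khasminskii's lemma, as in \cite[Section 3]{KR}. Let $\xi_t=\xi_0+\sqrt2W_t$. By \eqref{eq:heat} with $q=p/2$ and H\"older's inequality in time,
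\[
\sup_x\int_r^tP_{u-r}\big(\Psi(u,\cdot)^2\big)(x)\md u\le C(t-r)^{2\kappa}\|\Psi\|_p^2 .
\]
The Markov property and Khasminskii's lemma then give, for every $\lambda>0$,
\begin{equation}\label{eq:khas}
\begin{aligned}
\E\Big[\Big(\int_r^t\Psi(u,\xi_u)^2\md u\Big)^2\Bigm|\xi_r\Big]&\le C(t-r)^{4\kappa},\\
\E\Big[\exp\Big(\lambda\int_r^T\Psi(u,\xi_u)^2\md u\Big)\Bigm|\xi_r\Big]&\le C_\lambda .
\end{aligned}
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:FP}]
(i) Take $\xi_0\sim\mu$. By \eqref{eq:khas}, the Girsanov density $Z_t$ for the drift $B(t,\xi_t)$ is a positive martingale with bounded moments of all orders. It\^o's isometry and the Cauchy--Schwarz inequality give $\|Z_t-1\|_{L^2(\PP)}\le Ct^\kappa$. Let $\rho^B_t$ be the law of $\xi_t$ under $Z_T\PP$. It is equivalent to $P_t\mu$, so its density is positive a.e. The first two bounds follow from the Cauchy--Schwarz inequality and \eqref{eq:khas}, applied to an arbitrary function of $L^p$ norm one and to $\Psi$. The last follows from
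\[
|\E[(Z_t-1)h(\xi_t)]|\le Ct^\kappa\big(\E|h(\xi_t)|^p\big)^{1/p}\le Ct^\kappa\|\mu\|_\infty^{1/p}\|h\|_{L^p(\X)} .
\]

(ii) For test functions $h$, It\^o's formula shows that $\rho^B$ satisfies \eqref{eq:FP}. If $m$ is any measure as in the statement, then
\[
\Big|\int h\md m\Big|\le C\Big(1+\int|B|\md m\Big)\|h\|_p .
\]
So $m$ has a density in $L^{p'}$, and \eqref{eq:FP} extends to all $h\in L^p$. By \eqref{eq:heat} and H\"older's inequality,
\[
\|e^{\lambda t}\nabla\cR h\|_\infty\le C\lambda^{-\kappa}\|e^{\lambda t}h\|_p,\qquad\lambda\ge1.
\]
For large $\lambda$, the map $h\mapsto B\cdot\nabla\cR h$ is thus a strict contraction in the weighted norm. Hence, for each $F\in L^p$, the equation $h-B\cdot\nabla\cR h=F$ has a unique solution, and $\|h\|_p\le C\|F\|_p$. With this $h$, \eqref{eq:FP} reads $\int F\md m=\int\cR h(0,\cdot)\md\mu$, which determines $m$.

(iii) Let $h_k-B_k\cdot\nabla\cR h_k=F_k$. The $h_k$ are bounded in $L^p$; take any weakly convergent subsequence, with limit $h$. Evaluation of $\cR h$ or $\nabla\cR h$ at a point is a bounded linear functional of $h$. So $\cR h_k\to\cR h$ and $\nabla\cR h_k\to\nabla\cR h$ pointwise and boundedly. Since $\Psi_k\to\Psi$ in $L^p$, it follows that $B_k\cdot\nabla\cR(h_k-h)\to0$ in $L^p$. Therefore $h-B\cdot\nabla\cR h=F$. The functions $\cR h_k(0,\cdot)$ are uniformly bounded and uniformly Lipschitz, so
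\[
\cJ(G_k;\mu_k)=\int\cR h_k(0,\cdot)\md\mu_k\longrightarrow\int\cR h(0,\cdot)\md\mu=\cJ(G;\mu).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:free}]
The first bound in (i) is the Krylov estimate \cite[Lemma 1.1(i)]{DW}. Its proof uses only It\^o's formula and \eqref{eq:heat}, so it applies on the torus too. In particular, $\E\int_0^T|\beta^i_t|\md t<\infty$. Let $m=\operatorname{Law}(X^i_t)\md t$, and let $B(t,x)$ be the conditional mean of $\beta^i_t$ given $X^i_t=x$, chosen with $|B|\le\Psi$. By It\^o's formula, $m$ satisfies \eqref{eq:FP}. Hence $m=\rho^B\md x\md t$, and Lemma~\ref{lem:FP}(i) gives the second bound.

Fix $r<t$ and a set $S$ of $n$ indices. Let $L_u=-2^{-1/2}\sum_{i\in S}\int_r^u\beta^i\cdot\md W^i$, with stochastic exponential $\mathcal E(L)$. Let $\tau_k$ be the first time at which $\sum_{i\in S}\int_r^\cdot\Psi(u,X^i_u)^2\md u$ reaches $k$. Under $\mathcal E(L)_{t\wedge\tau_k}\PP$, the particles in $S$ move freely on $[r,t\wedge\tau_k]$. By \eqref{eq:khas}, this measure gives mass at most $Cn/k$ to $\{\tau_k\le t\}$. Thus $\E\,\mathcal E(L)_t\ge1-Cn/k$ for every $k$, and $\QQ=\mathcal E(L)_t\PP$ is a probability measure equivalent to $\PP$.

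Under $\QQ$, the particles in $S$ perform independent free motions on $[r,t]$, conditionally on the past at time $r$. By (i), the Cauchy--Schwarz inequality and \eqref{eq:khas},
\[
\E\log\frac{\md\PP}{\md\QQ}=\frac12\E\langle L\rangle_t\le Cn(t-r)^{2\kappa},\qquad
\E^\QQ\Big(\frac{\md\PP}{\md\QQ}\Big)^2\le\big(\E^\QQ e^{6\langle L\rangle_t}\big)^{1/2}\le C^n .
\]
The second bound, with $[r,t]=[0,T]$, gives (ii). For (iii), take all $N$ particles and $r=t-\tau$. Insert the first bound in the entropy inequality
\[
\E[N\Xi]\le\E\log\frac{\md\PP}{\md\QQ}+\log\E^\QQ e^{N\Xi},
\]
and condition on $\bX_{t-\tau}$ in the last term.
\end{proof}

\end{document}
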